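\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\col}{Col}
\DeclareMathOperator{\sgn}{sgn}

\title{A sharp threshold for dense and sparse coding\\ with a worst-case dense dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dense and sparse coding recovers a dense vector $x$ and an $s$-sparse vector $u\in\R^n$ from $y=Ax+Bu\in\R^m$ by minimizing $\|Gx\|_2^2+\lambda\|u\|_1$. In the guarantee of Tasissa, Theodosis, Tolooshams and Ba, the dictionary $B$ is built from $A$, and the codimension $r$ of the column space of $A$ need only be of order $s\log n$. We determine how large $r$ must be when a single $B$ has to serve every $A$ of full column rank. For random supports and signs, with $s\to\infty$ and $s=o(m/\log^2m)$, the threshold is $r=(1+o(1))\sqrt{\pi ms/2}$. (i) Below the threshold, every dictionary $B$, of any size, admits an $A$ for which the probability of recovery is exponentially small in $s$, for every fixed $G$, $\lambda$ and $x$. (ii) Above it, one Gaussian dictionary with $m^3$ atoms gives exact recovery on almost all supports for every $A$, provided $\lambda$ is large enough relative to the dense vector. (iii) For the same dictionary and under the same proviso, $\ell_1$ weights computed from $A$ bring the requirement back to order $s\log n$, which weights fixed in advance cannot do.
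\end{abstract}

\section{Introduction}

Many signals are sums of components with different structure, such as the cartoon and the texture of an image \cite{mca}, or a few large effects together with many small ones \cite{lava}. The dense and sparse coding model of Tasissa, Theodosis, Tolooshams and Ba \cite{ttt} writes such a signal as $y=Ax^*+Bu^*$. Here $A\in\R^{m\times p}$ is the dense dictionary, $B\in\R^{m\times n}$ is the sparse dictionary, and $u^*$ has $s$ nonzero entries. The components are estimated by the convex program
\begin{equation}\label{eq:program}
\min_{x\in\R^p,\;u\in\R^n}\ \|Gx\|_2^2+\lambda\|u\|_1\quad\text{subject to}\quad y=Ax+Bu,
\end{equation}
where $G$ is a Tikhonov matrix and $\lambda>0$. When $A$ has full column rank, $r=m-p$ measurements are free of the dense component. The main guarantee of \cite[Theorem 7]{ttt} asks, under incoherence assumptions and a condition on $x^*$, that $r$ be of order $s\log n$. This is the usual rate of compressive sensing.

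That guarantee fixes $A$ first and then builds a random $B$ from it. In the second half of \cite{ttt}, the two dictionaries are learned together, so $A$ depends on $B$. One would therefore like to improve the guarantee to one in which $B$ comes first and works for every $A$. We cannot ask for all sparse vectors to be recovered, because the column space of $A$ may contain an atom of $B$. We can ask for most of them. The question of this paper is the following.

\begin{quote}
How large must $r$ be for there to exist a dictionary $B$ such that, for every $A$, the program \eqref{eq:program} recovers most $s$-sparse vectors?
\end{quote}

We show that the rate $s\log n$ does not survive, however $B$ is designed. When $s\to\infty$ and $s=o(m/\log^2m)$, and $\lambda$ may be taken large enough for the dense vector, the answer is
\[
r=(1+o(1))\sqrt{\frac{\pi ms}{2}}.
\]
In particular, the number of free measurements has to grow with the total number of measurements.

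\subsection{Organization of paper}
\textbf{Section~\ref{sec:related}} reviews earlier work and lists our contributions. \textbf{Section~\ref{sec:background}} states the published results that we use. \textbf{Section~\ref{sec:theory}} proves the lower bound and the matching guarantee, and \textbf{Section~\ref{sec:conclusion}} records what remains open.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. The columns, or atoms, of $B$ are $b_1,\dots,b_n$, and $B_S$ consists of those indexed by $S$. The vector $h_S$ agrees with $h$ on $S$ and vanishes elsewhere. The column space, pseudoinverse and operator norm of $A$ are $\col(A)$, $A^\dagger$ and $\|A\|$. For positive weights $\omega_j$ we put $\|h\|_{1,\omega}=\sum_j\omega_j|h_j|$. A \emph{random sign pattern} $\sigma$ is uniformly distributed over the vectors in $\{0,\pm1\}^n$ with exactly $s$ nonzero entries. Throughout, $1\le p<m$, $r=m-p$, $1\le s\le n$, $g$ is a standard Gaussian vector in $\R^r$, and
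\[
\gamma=\sqrt{2/\pi}.
\]
The symbol $C_\eps$ denotes a sufficiently large constant depending only on $\eps$, whose value may change between statements.

\section{Related work}\label{sec:related}

\subsection{Sparse recovery with a known interference subspace}
Projecting onto $\col(A)^\perp$ removes the dense component and leaves a sparse recovery problem. This reduction is analyzed under coherence conditions in \cite{studer} and under null space and isometry conditions in \cite{bsv}. In \cite{ttt} it is combined with the RIPless theory of \cite{cp,kg}. If $B$ is Gaussian and independent of $A$, the projected dictionary is again Gaussian and the thresholds of \cite{dt} apply. Products of a fixed matrix with a subgaussian one are treated in \cite{kr}. These results either assume a joint condition on $A$ and $B$ or draw $B$ after $A$ is fixed. We allow every $A$, including those chosen with knowledge of $B$.

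\subsection{Quotients of random normed spaces}
The closest earlier result that holds for all projections at once is due to Szarek and Tomczak-Jaegermann \cite[Theorem 2.1]{st}. From a Gaussian matrix they build an $m$-dimensional normed space whose $r$-dimensional quotients all contain a $1$-complemented isometric copy of a prescribed $s$-dimensional space, provided $r\gtrsim s\sqrt m+\sqrt{ms\log m}$. Their proof finds one block of $s$ columns that survives the projection. Our conclusion concerns only the $\ell_1$ norm and gives no complementation. It holds, however, for almost all sets of $s$ columns, and it holds down to $r\approx\sqrt{\pi ms/2}$, which we prove to be optimal over all dictionaries. We follow their scheme of a fixed projection, a perturbation and a net, which goes back to Gluskin \cite{gluskin}.

\subsection{Long atoms, volume sampling and polytopes}
Lecu\'e and Mendelson \cite{lm} showed that a few unusually long columns can defeat basis pursuit for heavy-tailed random matrices. We create such columns in an arbitrary dictionary by choosing the projection. The choice uses volume sampling \cite{drvw} with weights, as in the rounding of experimental designs \cite{nst}. Rescaling the atoms after the interference has been projected out appears in \cite{studer}. In Lemma~\ref{lem:cost} we triangulate a symmetric polytope and treat the Gaussian measure one cone at a time. We take this idea from Ivanov \cite{ivanov}, who used it to bound the volume of projections of the cross-polytope.

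\subsection{Contribution}
Theorem~\ref{thm:lower} is a lower bound for \eqref{eq:program} that makes no assumption on $B$, $G$ or $\lambda$. Theorem~\ref{thm:upper} is a guarantee for all $A$ simultaneously, when $B$ is Gaussian and sufficiently overcomplete and $\lambda$ is large enough. The two match, including the constant, when $s\to\infty$ and $s=o(m/\log^2m)$ (Corollary~\ref{cor:threshold}). The second part of Theorem~\ref{thm:upper} shows that the loss is caused by the objective, since weights that depend on $A$ remove it.

\section{Technical background}\label{sec:background}

\subsection{John's position}
The following form of John's theorem is obtained by mapping the smallest ellipsoid containing the points $\pm b_j$ to the unit ball.

\begin{theorem}[John \cite{john}]\label{thm:john}
Let $b_1,\dots,b_n$ span a real vector space of dimension $d$. This space can be identified linearly with $\R^d$ so that $\|b_j\|_2\le1$ for all $j$ and $\sum_j\theta_jb_jb_j^T=I/d$ for some probability vector $\theta$.
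\end{theorem}

\subsection{Probabilistic estimates}
We use the following standard facts. The first two can be found in \cite{ds}.
\begin{itemize}
\item[(F1)] If $F$ is $R$-Lipschitz, then each of $F(g)-\E F(g)$ and $\E F(g)-F(g)$ exceeds $t>0$ with probability at most $e^{-t^2/(2R^2)}$.
\item[(F2)] An $m\times r$ standard Gaussian matrix has norm above $\sqrt m+\sqrt r+t$ with probability at most $e^{-t^2/2}$.
\item[(F3)] For $0<\delta\le1$, a subset of the unit ball of a $D$-dimensional normed space contains a $\delta$-net of at most $(3/\delta)^D$ points.
\item[(F4)] (Azuma--Hoeffding.) If each of the $s$ increments of a martingale lies, given the past, in an interval of length $4$, then their sum is at least $t>0$ with probability at most $e^{-t^2/(8s)}$.
\item[(F5)] Marginals of log-concave densities are log-concave, and a log-concave density on the line has a log-concave tail function \cite{prekopa}.
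\item[(F6)] If $\phi$ and $\Phi$ are the standard normal density and distribution function, then $q=\phi/\Phi$ is convex on $\R$ \cite{sampford}. Since $q(0)=\gamma$ and $q'(0)=-\gamma^2$, we have $q(\zeta)+\gamma^2\zeta\ge\gamma$ for all $\zeta$.
\end{itemize}

\section{Theoretical analysis}\label{sec:theory}

Both sides of the threshold come from the $\ell_1$ cost of representing a random vector modulo $\col(A)$. Section~\ref{sub:lower} constructs an $A$ for which a random sparse signal costs at most about $\gamma r\sqrt{s/p}$. Recovery fails when this is less than $s$. Section~\ref{sub:cost} bounds the cost of a Gaussian vector from below, and Section~\ref{sub:upper} turns that bound into a guarantee for all $A$. Section~\ref{sub:threshold} combines the two sides.

\subsection{A lower bound for every sparse dictionary}\label{sub:lower}

\textbf{Proof strategy:} Given $A$ and $B$, define the seminorm
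\[
Q(v)=\min\{\|h\|_1:\ B(v-h)\in\col(A)\}\le\|v\|_1 .
\]
We choose $A$ so that a few atoms represent every signal modulo $\col(A)$ at a low average cost. We then show that the Tikhonov term cannot compensate for a small value of $\E Q(\sigma)$.

\medskip\noindent
\textbf{Construction of the dense dictionary:} Let $d$ be the rank of $B$. If $d\le p$, take any $A$ of rank $p$ with $\col(A)\supset\col(B)$. Otherwise put $k=d-p\le r$, and identify $\col(B)$ with $\R^d$ as in Theorem~\ref{thm:john}. We draw indices $T=(t_1,\dots,t_k)$ one at a time. Let $P_i$ be the orthogonal projection of $\R^d$ onto $\{b_{t_1},\dots,b_{t_i}\}^\perp$, with $P_0=I$, and set
\begin{equation}\label{eq:sampling}
\Pr(t_i=t\mid t_1,\dots,t_{i-1})=\frac{d\,\theta_t\|P_{i-1}b_t\|_2^2}{d-i+1}.
\end{equation}
These probabilities sum to one because $P_{i-1}$ has trace $d-i+1$. The range of $P_k$ is a $p$-dimensional subspace of $\col(B)$, and we let the columns of $A$ be a basis of it.

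\begin{lemma}\label{lem:construction}
For every $B\in\R^{m\times n}$ there is an $A\in\R^{m\times p}$ of rank $p$ such that a random sign pattern satisfies
\[
\E Q(\sigma)\le\gamma r\sqrt{s/p}+\sqrt s+s^2/p .
\]
\end{lemma}

\begin{proof}
If $d\le p$, then $Q=0$. We assume $d>p$, so that also $n>p$. The proof has four parts.

\smallskip\noindent\textbf{1. Two properties of the sampling.}
The product $\prod_i\|P_{i-1}b_{t_i}\|_2^2$ equals $\det(B_T^TB_T)$. The probability of $T$ is therefore proportional to $\det(B_T^TB_T)\prod_i\theta_{t_i}$, and the indices are exchangeable. Next, $P_{i-1}-P_i$ is the projection onto the line through $P_{i-1}b_{t_i}$. By \eqref{eq:sampling}, its conditional expectation is
\[
\frac{d}{d-i+1}\sum_t\theta_tP_{i-1}b_tb_t^TP_{i-1}=\frac{P_{i-1}}{d-i+1}.
\]
By induction $\E P_i=(1-i/d)I$. In particular, $P=P_{k-1}$ satisfies $\E P=\frac{p+1}{d}I$.

\smallskip\noindent\textbf{2. A Poisson signal.}
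Let $(J_i,\xi_i)$, $i\ge1$, be independent and uniform on $[n]\times\{\pm1\}$, and let $N$ be Poisson with mean $s$. We take these variables, $N$ and $T$ to be independent, and put $v=\sum_{i\le N}\xi_ie_{J_i}$. For $a\in\R^n$ and $t\in\R$,
\[
\E\cos(t\langle a,v\rangle)=\exp\Big(-\frac sn\sum_j(1-\cos ta_j)\Big)\ge\exp\Big(-\frac{t^2s\|a\|_2^2}{2n}\Big).
\]
The right side is the characteristic function of a centered Gaussian with variance $s\|a\|_2^2/n$. The identity $|z|=\frac2\pi\int_0^\infty(1-\cos tz)\,t^{-2}\,dt$ then gives
\begin{equation}\label{eq:poisson}
\E|\langle a,v\rangle|\le\gamma\sqrt{s/n}\,\|a\|_2 .
\end{equation}

\smallskip\noindent\textbf{3. The cost of the Poisson signal.}
Since $Bv-B_TB_T^\dagger Bv=P_kBv\in\col(A)$, we have $Q(v)\le\|B_T^\dagger Bv\|_1$. The last coordinate of $B_T^\dagger Bv$ is $\langle Pb_{t_k},Bv\rangle/\|Pb_{t_k}\|_2^2$. Using exchangeability and \eqref{eq:sampling}, and then \eqref{eq:poisson} and Jensen's inequality, we obtain
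\[
\E Q(v)\le\frac{kd}{p+1}\,\E\sum_t\theta_t|\langle B^TPb_t,v\rangle|
\le\frac{kd}{p+1}\,\gamma\sqrt{\frac sn}\,\Big(\E\sum_t\theta_t\|B^TPb_t\|_2^2\Big)^{1/2}.
\]
The last sum equals $\operatorname{tr}(B^TPB)/d$, and its expectation is at most $(p+1)n/d^2$. Hence $\E Q(v)\le\gamma k\sqrt{s/(p+1)}$. We fix an outcome of $T$, and with it $A$, for which the expectation over $v$ alone is at most $\gamma r\sqrt{s/p}$.

\smallskip\noindent\textbf{4. Passing to a random sign pattern.}
For $i=1,\dots,s$, set $J_i'=J_i$ if $J_i\notin\{J_1',\dots,J_{i-1}'\}$, and otherwise draw $J_i'$ uniformly from the unused indices. Then $\sigma=\sum_{i\le s}\xi_ie_{J_i'}$ is a random sign pattern, and
\[
\E\|\sigma-v\|_1\le\E|N-s|+2\sum_{i\le s}\frac{i-1}{n}\le\sqrt s+\frac{s^2}{p}.
\]
The lemma follows from $Q(\sigma)\le Q(v)+\|\sigma-v\|_1$.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that
\[
\Delta=1-\frac{r}{\sqrt{\pi ps/2}}-\frac1{\sqrt s}-\frac sp>0 .
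\]
For every $B\in\R^{m\times n}$ there is an $A\in\R^{m\times p}$ of rank $p$ with the following property. Fix any $G$, any $\lambda>0$ and any $x^*\in\R^p$, and draw a random sign pattern $\sigma$. With probability at least $1-e^{-\Delta^2s/8}$, there is no $u^*$ with $\sgn(u^*)=\sigma$ such that $(x^*,u^*)$ minimizes \eqref{eq:program} for $y=Ax^*+Bu^*$.
\end{theorem}

\begin{proof}
Take $A$ from Lemma~\ref{lem:construction}, so that $\E Q(\sigma)\le(1-\Delta)s$.

\smallskip\noindent\textbf{1. The optimality condition.}
The set
\[
\mathcal M=\{w\in\R^m:\ A^Tw=2G^TGx^*/\lambda,\ \|B^Tw\|_\infty\le1\}
\]
does not depend on $\sigma$. The objective of \eqref{eq:program} is finite and convex, and the constraint is affine. So if $(x^*,u^*)$ is a minimizer, there is a Lagrange multiplier $w\in\mathcal M$ such that $B^Tw$ agrees with $\sigma$ on the support of $\sigma$. If $\mathcal M$ is empty, we are done. Otherwise define
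\[
\psi(v)=\sup_{w\in\mathcal M}\langle B^Tw,v\rangle .
\]
This function is $1$-Lipschitz for the $\ell_1$ norm, and optimality forces $\psi(\sigma)=s$.

\smallskip\noindent\textbf{2. Removing the dense component.}
Let $w,w'\in\mathcal M$ and $B(v-h)\in\col(A)$. Since $A^T(w-w')=0$,
\[
\langle B^T(w-w'),v\rangle=\langle B^T(w-w'),h\rangle\le2\|h\|_1 .
\]
Thus $\psi(v)+\psi(-v)\le2Q(v)$. As $\sigma$ and $-\sigma$ have the same distribution, $\E\psi(\sigma)\le(1-\Delta)s$.

\smallskip\noindent\textbf{3. Concentration.}
Reveal the $s$ signed indices of $\sigma$ one at a time. Consider two possible values $(j,\xi)$ and $(j',\xi')$ at some step. Exchanging the labels $j$ and $j'$ in the later draws is a bijection between their completions. Corresponding sign patterns differ only at $j$ and $j'$, so their values of $\psi$ differ by at most $4$. Applying (F4) to the Doob martingale of $\psi(\sigma)$ with $t=\Delta s$ gives $\Pr(\psi(\sigma)=s)\le e^{-\Delta^2s/8}$.
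\end{proof}

\subsection{The $\ell_1$ cost of a Gaussian vector}\label{sub:cost}

In an orthonormal basis, the expected $\ell_1$ norm of the coefficients of $g$ is $\gamma r$. The next lemma shows that no dictionary is cheaper if its $r$-column submatrices have norm at most one. The hypothesis is an upper bound only, so it is inherited by every orthogonal projection of a dictionary.

\begin{lemma}\label{lem:cost}
Let $c_1,\dots,c_N$ span $\R^r$, and suppose that any $r$ of them form a matrix of norm at most $\Lambda$. Then
\[
\E\max\{\langle z,g\rangle:\ |\langle z,c_j\rangle|\le1\text{ for all }j\}\ge\gamma r/\Lambda .
\]
\end{lemma}

\begin{proof}
By scaling we assume $\Lambda=1$.

\smallskip\noindent\textbf{1. Reduction to one cone.}
By duality, the maximum is the norm of $g$ whose unit ball is $\operatorname{conv}\{\pm c_j\}$. Triangulate the boundary of this polytope without adding vertices. The cones over the $(r-1)$-simplices partition $\R^r$ up to a null set. Each has the form $V\R_+^r$, where the columns of $V$ are $r$ linearly independent vectors among the $\pm c_j$. On this cone the norm of $Vt$ is $\sum_it_i$. Conditionally on $g\in V\R_+^r$, the vector $t=V^{-1}g$ has density
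\[
\rho(t)\propto e^{-t^TMt/2}\quad\text{on }\R_+^r,\qquad 0\prec M=V^TV\preceq I .
\]
Let $\nu_i$ be the mean of $t_i$ under $\rho$, and let $f_i>0$ be the marginal density of $t_i$ at $0$. It suffices to prove $\sum_i\nu_i\ge\gamma r$.

\smallskip\noindent\textbf{2. Three relations between $\nu$ and $f$.}
Integrating $\nabla\rho=-\rho\,Mt$ over the orthant gives $f=M\nu$. Therefore
\begin{equation}\label{eq:rel1}
\sum_if_i(\nu_i-f_i)=\nu^T(M-M^2)\nu\ge0 .
\end{equation}
By (F5), $\log\Pr(t_i>z)$ is concave in $z\ge0$. At $z=0$ it has value $0$ and slope $-f_i$. Hence $\Pr(t_i>z)\le e^{-f_iz}$, and
\begin{equation}\label{eq:rel2}
f_i\nu_i\le1 .
\end{equation}
Finally, $e^{-t^TMt/2}=\E\,e^{\langle\zeta,t\rangle-\|t\|_2^2/2}$ for $\zeta\sim\mathcal N(0,I-M)$. So $\rho$ is a mixture of the product densities $\prod_i\phi(t_i-\zeta_i)/\Phi(\zeta_i)$ on $\R_+^r$. The $i$-th factor has mean $\zeta_i+q(\zeta_i)$ and takes the value $q(\zeta_i)$ at $0$. Averaging the inequality in (F6) over the mixture gives
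\begin{equation}\label{eq:rel3}
\gamma^2\nu_i+(1-\gamma^2)f_i\ge\gamma .
\end{equation}

\smallskip\noindent\textbf{3. Combining the relations.}
Put $\alpha=(1-\gamma^2)/\gamma$, so that $0<\alpha<1$. We claim that
\begin{equation}\label{eq:claim}
\nu_i-\gamma\ge\alpha f_i(\nu_i-f_i).
\end{equation}
Inequality \eqref{eq:rel3} can be written as $\nu_i-\gamma\ge\alpha\gamma(\nu_i-f_i)$. This gives the claim whenever $(\gamma-f_i)(\nu_i-f_i)\ge0$. The case $\nu_i<f_i<\gamma$ contradicts \eqref{eq:rel3}. In the remaining case $\gamma<f_i<\nu_i$, inequality \eqref{eq:rel2} gives $f_i<1$, and so $\alpha f_i(\nu_i-f_i)<\nu_i-f_i<\nu_i-\gamma$. Summing \eqref{eq:claim} over $i$ and using \eqref{eq:rel1} completes the proof.
\end{proof}

\subsection{Recovery for every dense dictionary}\label{sub:upper}

In this subsection $n\ge m\ge3$, $0<\eps\le1$, and $B$ has independent $\mathcal N(0,1/m)$ entries.

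\medskip\noindent
\textbf{Proof strategy:} Let the columns of $U\in\R^{m\times r}$ be an orthonormal basis of $\col(A)^\perp$. The matrix $U^TB$ need not be Gaussian, because $U$ may depend on $B$. We repeatedly remove small sets of atoms on which it behaves badly. Badness is measured against the atoms already removed, so for fixed $U$ each removal has exponentially small conditional probability. A union bound then shows that no $U$ admits more than $C_\eps m\log m$ removals. The remaining atoms satisfy a null space inequality.

\medskip\noindent
\textbf{Construction of auxiliary norms:} Let $\mathcal U$ be the set of $m\times r$ matrices with orthonormal columns, and put
\[
\tau=3\sqrt{r/m},\qquad L=40/\eps,\qquad R=L\sqrt{ms/r}.
\]
We treat two choices of weights together,
\begin{equation}\label{eq:weights}
\text{(a)}\ \ \omega_j(U)=1,\qquad\qquad\text{(b)}\ \ \omega_j(U)=\max\{1,\|U^Tb_j\|_2/\tau\}.
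\end{equation}
For $U\in\mathcal U$ and $X\subset[n]$, define
\[
D(U,X)=\{z\in\R^r:\ \|z\|_2\le R,\ |\langle z,U^Tb_j\rangle|\le\omega_j(U)\text{ for }j\in X\},
\]
\[
H_{U,X}(v)=\max_{z\in D(U,X)}\langle z,v\rangle,\qquad W(U,X)=\E_g H_{U,X}(g).
\]
The function $H_{U,X}$ is an $R$-Lipschitz norm. It depends on $B$ only through $B_X$, and it decreases as $X$ grows.

\begin{lemma}\label{lem:exceptional}
Fix either choice in \eqref{eq:weights}, and let $r\ge C_\eps s\log n$. Outside an event of probability $e^{-mr}$, the following holds whenever $\max_j\|b_j\|_2\le3$. For every $U\in\mathcal U$ with
\begin{equation}\label{eq:width}
W(U,[n])\ge(1+3\eps/4)\sqrt{ms},
\end{equation}
there is a set $X$ of size at most $C_\eps ms\log m$ such that $\omega_j(U)=1$ for $j\notin X$, and
\begin{equation}\label{eq:nsp}
(1+\eps/2)\sqrt s\,\|h_S\|_2\le\|h_{S^c}\|_{1,\omega}
\end{equation}
for all $h\in\ker(U^TB)$ and all $S\subset X^c$ with $|S|\le s$.
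\end{lemma}

\begin{proof}
Put $k=\lceil9L^2s\rceil$. The assumption on $r$ gives $s\le k$ and $2k\le r$. The proof has four parts.

\smallskip\noindent\textbf{1. Removing bad vectors.}
Call a unit vector $v$ \emph{bad} for $(U,X)$ if it has at most $2k$ nonzero entries, all outside $X$, and
\[
H_{U,X}(U^TBv)<(1+\eps/2)\sqrt s\qquad\text{or}\qquad\|U^TBv\|_2>\tau .
\]
Start with $X_0=\emptyset$. While there is a bad vector $v_i$ for $(U,X_{i-1})$, let $T_i$ be its support and set $X_i=X_{i-1}\cup T_i$. Put
\[
\delta=\frac{\eps}{200Lm},\qquad c=\frac{\eps^2}{200L^2},\qquad K=\Big\lceil\frac{2m}{c}\log\frac{3e}{\delta}\Big\rceil .
\]
In parts 2 and 3 we bound the probability that $\max_j\|b_j\|_2\le3$ and some $U$ satisfying \eqref{eq:width} admits $K$ steps.

\smallskip\noindent\textbf{2. Discretization.}
Fix a $\delta$-net of $\mathcal U$ in the operator norm. For every nonempty $T$ with $|T|\le2k$, fix a $\delta$-net of the unit sphere of $\R^T$. Given a run of $K$ steps, let $U'$ and $v_i'\in\R^{T_i}$ be net points within $\delta$ of $U$ and $v_i$.

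Replacing $U$ by $U'$ changes $\langle z,U^Tb_j\rangle$ by at most $3R\delta$ when $\|z\|_2\le R$. It changes $\omega_j$ by at most $3\delta/\tau\le R\delta$. We have $\omega_j\ge1$, and $R\le L\sqrt m$ gives $4R\delta\le\eps/50$. So each of $D(U,X)$ and $D(U',X)$ is contained in $1+\eps/50$ times the other. Also, $\|Bv\|_2\le3\sqrt m\|v\|_2$ for $2k$-sparse $v$, and therefore
\[
\|U^TBv_i-U'^TBv_i'\|_2\le6\delta\sqrt m\le\min\{0.03\,\eps/R,\ \tau/3\}.
\]
It follows that, for every $i\le K$,
\begin{equation}\label{eq:event1}
W(U',X_{i-1})\ge(1+0.7\eps)\sqrt{ms},
\end{equation}
and
\begin{equation}\label{eq:event2}
H_{U',X_{i-1}}(U'^TBv_i')<(1+0.6\eps)\sqrt s\qquad\text{or}\qquad\|U'^TBv_i'\|_2>2\sqrt{r/m}.
\end{equation}

\smallskip\noindent\textbf{3. The union bound.}
Fix $U'$, disjoint sets $T_1,\dots,T_K$ and net points $v_1',\dots,v_K'$. Let $\mathcal E_i$ be the event that \eqref{eq:event1} and \eqref{eq:event2} both hold. The columns $B_{X_{i-1}}$ determine $\mathcal E_1,\dots,\mathcal E_{i-1}$ and the norm $H_{U',X_{i-1}}$. Given these columns, $\sqrt m\,U'^TBv_i'$ is a standard Gaussian vector. By (F1), the conditional probability of $\mathcal E_i$ is at most
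\[
\exp\Big(-\frac{(0.1\eps)^2ms}{2R^2}\Big)+e^{-r/2}\le2e^{-cr}.
\]
By (F3), the probability that all $K$ events occur for some choice of the sets and net points is at most
\[
(3/\delta)^{mr}\Big[(3n/\delta)^{2k}\cdot2e^{-cr}\Big]^K .
\]
Since $m\le n$ and $r\ge C_\eps s\log n$, the bracket is at most $e^{-cr/2}$. By the choice of $K$, the whole expression is at most $e^{-mr}$.

\smallskip\noindent\textbf{4. The null space inequality.}
Outside this event, the process stops at a set $X$ with $|X|\le2kK\le C_\eps ms\log m$ and no bad vector. In particular $\|U^Tb_j\|_2\le\tau$ for $j\notin X$, so these atoms have weight one.

Let $h$ and $S$ be as in the statement, and write $H=H_{U,X}$. As in \cite{candes}, split $X^c\setminus S$ into consecutive blocks $I_1,I_2,\dots$ of size $k$, the last possibly smaller, in order of decreasing $|h_j|$. Since $R\tau=3L\sqrt s\le\sqrt k$, we have for $l\ge2$
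\[
H(U^TBh_{I_l})\le R\tau\|h_{I_l}\|_2\le\|h_{I_{l-1}}\|_1 .
\]
The definition of $D(U,X)$ gives $H(U^TBh_X)\le\|h_X\|_{1,\omega}$. The vector $h_{S\cup I_1}$ is $2k$-sparse and supported outside $X$. Using $U^TBh=0$, we conclude that
\[
(1+\eps/2)\sqrt s\,\|h_{S\cup I_1}\|_2\le H(U^TBh_{S\cup I_1})\le\|h_X\|_{1,\omega}+\sum_{l\ge2}\|h_{I_{l-1}}\|_1\le\|h_{S^c}\|_{1,\omega}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Let $r\ge C_\eps s\log n$, and consider either of the following cases.
\begin{itemize}
\item[(a)] The program is \eqref{eq:program}, and $r\ge(1+\eps)\sqrt{\pi ms/2}$.
\item[(b)] The program is \eqref{eq:program} with $\|u\|_1$ replaced by $\|u\|_{1,\omega}$, where $\omega$ is given by \eqref{eq:weights}(b) for an orthonormal basis $U$ of $\col(A)^\perp$, and $\eps=1$.
\end{itemize}
With probability at least $1-3e^{-r}$ over $B$, the following holds simultaneously for all $A\in\R^{m\times p}$ of rank $p$. For all but a fraction
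\[
\frac{C_\eps\,ms\log^3m}{n}
\]
of the sets $S\subset[n]$ of size $s$, the pair $(x^*,u^*)$ is the unique minimizer for $y=Ax^*+Bu^*$ whenever $u^*$ is supported in $S$ and $G$, $x^*$, $\lambda$ satisfy
\begin{equation}\label{eq:lambda}
\lambda>\frac{20}{\eps}\,\big\|B^T(A^\dagger)^TG^TGx^*\big\|_\infty .
\end{equation}
\end{theorem}

\begin{proof}
Put $s_0=s$ and $s_{l+1}=\lceil s_l/2\rceil$, stopping at the first $\ell$ with $s_\ell=1$. The assumptions on $r$ remain true with any $s_l$ in place of $s$. We work on the event that the conclusion of Lemma~\ref{lem:exceptional} holds for every $s_l$, and that
\[
\max_j\|b_j\|_2\le3,\qquad\max_{|T|\le r}\|B_T\|\le\Lambda_0=1+3\sqrt{r\log n/m}.
\]
By (F1) and (F2), this event fails with probability at most $se^{-mr}+ne^{-2m}+n^{-r}\le3e^{-r}$. Fix $A$, and let $U$ be an orthonormal basis of $\col(A)^\perp$.

\smallskip\noindent\textbf{1. The width condition.}
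We verify \eqref{eq:width} for $s$. The same argument applies to each $s_l$.

In case (a), apply Lemma~\ref{lem:cost} to the vectors $U^Tb_1,\dots,U^Tb_n$ together with $\kappa e_1,\dots,\kappa e_r$, where $\kappa=\sqrt r/R$. Any $r$ of them form a matrix of norm at most $\Lambda_0+\kappa$. The constraints $|\kappa z_i|\le1$ imply $\|z\|_2\le R$. Hence $W(U,[n])\ge\gamma r/(\Lambda_0+\kappa)$. Condition \eqref{eq:width} follows from
\[
(\Lambda_0+\kappa)\sqrt{ms}=\sqrt{ms}+3\sqrt{rs\log n}+\frac rL\le\frac{\gamma r}{1+\eps}+\frac{\eps r}{20}\le\frac{\gamma r}{1+3\eps/4}.
\]
The last step uses $\frac1{1+3\eps/4}-\frac1{1+\eps}\ge\frac{\eps}{14}$ and $\frac{\gamma}{14}>\frac1{20}$.

In case (b), put $z=4\sqrt{ms}\,g/r$. For fixed $B$, each $\langle z,U^Tb_j\rangle/\omega_j$ is a centered Gaussian with variance at most $144s/r$. Since $r\ge C_\eps s\log n$, with probability at least $7/8$ all of them lie in $[-1,1]$ and $r/2\le\|g\|_2^2\le4r$. Then $z\in D(U,[n])$ and $\langle z,g\rangle\ge2\sqrt{ms}$. Hence $W(U,[n])\ge\frac74\sqrt{ms}$, which is \eqref{eq:width}.

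\smallskip\noindent\textbf{2. Most supports are good.}
Let $X^{(l)}$ be the set that Lemma~\ref{lem:exceptional} provides for $s_l$. Call a set $S$ of size $s$ \emph{good} if
\[
Z(S)=\sum_{l=0}^{\ell}\sqrt{2|S\cap X^{(l)}|/s_l}\ \le\ \eps/20 .
\]
For uniformly random $S$ we have $\E|S\cap X^{(l)}|=s|X^{(l)}|/n$. By Cauchy--Schwarz, $\E Z(S)^2\le C_\eps(\ell+1)^2ms\log m/n$. Since $\ell\le\lceil\log_2m\rceil$, Markov's inequality bounds the fraction of sets that are not good by $C_\eps ms\log^3m/n$.

Let $S$ be good. Then $|S\cap X^{(l)}|\le s_l/800$ for every $l$, and in particular $S\cap X^{(\ell)}=\emptyset$. Thus all weights on $S$ equal one. Partition $S$ into $S_0,\dots,S_\ell$ by placing $j$ in $S_l$ when $l$ is the smallest index with $j\notin X^{(l)}$. Let $h\in\ker(U^TB)$. For $l\ge1$ we have $S_l\subset S\cap X^{(l-1)}$, so $|S_l|\le s_l$. Inequality \eqref{eq:nsp} for $s_l$ gives
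\[
\|h_{S_l}\|_1\le\sqrt{|S_l|/s_l}\,\|h\|_{1,\omega}\le\sqrt{2|S\cap X^{(l-1)}|/s_{l-1}}\,\|h\|_{1,\omega}.
\]
For $l=0$ it gives $(2+\eps/2)\|h_{S_0}\|_1\le\|h\|_{1,\omega}$, and so $\|h_{S_0}\|_1\le(\frac12-\frac\eps{10})\|h\|_{1,\omega}$. Adding these bounds yields
\begin{equation}\label{eq:margin}
\|h_S\|_1\le\Big(\frac12-\frac{\eps}{20}\Big)\|h\|_{1,\omega}.
\end{equation}

\smallskip\noindent\textbf{3. Uniqueness of the minimizer.}
Any feasible pair has the form $(x^*-A^\dagger Bh,\ u^*+h)$ with $h\in\ker(U^TB)$. By convexity of the quadratic term, its objective value minus that of $(x^*,u^*)$ is at least
\[
-2\langle B^T(A^\dagger)^TG^TGx^*,h\rangle+\lambda\big(\|h\|_{1,\omega}-2\|h_S\|_1\big).
\]
By \eqref{eq:margin} and $\omega_j\ge1$, this is at least
\[
\Big(\frac{\lambda\eps}{10}-2\big\|B^T(A^\dagger)^TG^TGx^*\big\|_\infty\Big)\|h\|_1 ,
\]
which is positive for $h\ne0$ by \eqref{eq:lambda}.
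\end{proof}

\subsection{The sharp threshold and discussion}\label{sub:threshold}

\begin{corollary}\label{cor:threshold}
Fix $0<\eps<1$. Let $m\to\infty$ and $s\to\infty$ with $s=o(m/\log^2m)$.
\begin{itemize}
\item[(i)] Suppose $r\le(1-\eps)\sqrt{\pi ms/2}$. For every $n\ge s$ and every $B\in\R^{m\times n}$ there is an $A$ of rank $p$ such that, for all fixed $G$, $\lambda$ and $x^*$, the program \eqref{eq:program} recovers a pair $(x^*,u^*)$ with a random sign pattern with probability at most $e^{-(\eps^2/8-o(1))s}$.
\item[(ii)] Suppose $r\ge(1+\eps)\sqrt{\pi ms/2}$. Let $n\le m^{O(1)}$ and $ms\log^3m=o(n)$, for example $n=m^3$. With probability $1-o(1)$, a Gaussian $B$ has the following property. For every $A$ of rank $p$ and a fraction $1-o(1)$ of the supports of size $s$, the program \eqref{eq:program} recovers every pair $(x^*,u^*)$ with that support for which \eqref{eq:lambda} holds.
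\end{itemize}
\end{corollary}

\begin{proof}
In (i) we have $r=o(m)$, so $p=(1-o(1))m$ and Theorem~\ref{thm:lower} applies with $\Delta\ge\eps-o(1)$. In (ii) we have $s\log n=o(\sqrt{ms})$, so Theorem~\ref{thm:upper}(a) applies.
\end{proof}

\begin{remark}
The number of atoms required in (ii) is optimal up to the factor $\log^3m$ when $p$ is proportional to $m$. For any $B$, we may let $\col(A)$ contain $\min\{p,n\}$ atoms. A fraction at least $1-e^{-ps/n}$ of the supports contains one of them. On such a support, part of a sparse coefficient can be moved into the dense component without changing $y$, so no decoder recovers every pair. Hence $ps=o(n)$ is necessary.
\end{remark}

\begin{remark}
Some condition such as \eqref{eq:lambda} is also necessary. If $B$ has rank $m$, the set $\{w:\|B^Tw\|_\infty\le1\}$ is bounded. The set $\mathcal M$ of multipliers is then empty once $\|G^TGx^*\|_2/\lambda$ is large. In the special case $G=A$ studied in \cite{ttt}, condition \eqref{eq:lambda} reads $\lambda>(20/\eps)\|B^TAx^*\|_\infty$.
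\end{remark}

\subsection{Comparison to compressive sensing}

For a concrete example, take $s=\lceil\sqrt m\,\rceil$ and $n=m^3$, with $\lambda$ large enough.
\begin{itemize}
\item If $B$ is Gaussian and independent of $A$, then $r$ of order $m^{1/2}\log m$ suffices \cite{dt}.
\item If $A$ may depend on $B$, then $r=(1+o(1))\sqrt{\pi/2}\,m^{3/4}$ is necessary for every $B$ and sufficient for a Gaussian $B$. Positive $\ell_1$ weights fixed before $A$ do not help. They amount to rescaling the atoms, and Theorem~\ref{thm:lower} covers the rescaled dictionary.
\item If the weights may depend on $A$, then Theorem~\ref{thm:upper}(b) restores the order $m^{1/2}\log m$ for a Gaussian $B$ and all $A$ at once.
\end{itemize}
For a Gaussian dictionary and $r$ between the two rates, the signals on most supports can therefore still be recovered by convex optimization, although \eqref{eq:program} fails to recover them for some $A$.

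\section{Conclusions}\label{sec:conclusion}

The guarantee of \cite{ttt} cannot be made uniform over the dense dictionary at the compressive sensing rate. For $s\to\infty$ with $s=o(m/\log^2m)$, the best possible uniform guarantee for \eqref{eq:program} on random sparse vectors has codimension $(1+o(1))\sqrt{\pi ms/2}$. A sufficiently overcomplete Gaussian dictionary attains it when $\lambda$ is large enough.

For larger $s$, the term $s\log n$ in Theorem~\ref{thm:upper} is no longer negligible, and we do not know the optimal threshold. Our results concern noiseless data and the worst dense dictionary. Whether joint training of $A$ and $B$ produces dictionaries close to this worst case is a separate question.

\end{document}
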